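# ESTIMATING INERTIA ELLIPSOIDS: THE OPTIMAL NUMBER OF SAMPLE POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, how many independent uniform points the best procedure needs in order to $(1+\varepsilon)$-approximate, with probability $9/10$, the inertia ellipsoid of an unknown centered convex body in $\mathbf R^n$. For all $n\ge2$ and all $\varepsilon$ below an absolute constant, the answer is $n\varepsilon^{-2}\min(1,n\varepsilon^{4/(n+3)})$. For bodies which are unconditional in a known basis, the first factor $n$ becomes $\log n$. The upper bounds use the convex hull of the sample. The lower bounds come from deleting random caps from a ball, with a signed perturbation of the deletion intensity.

## 1. Introduction and statement of the results

**Notation.** Throughout, $n\ge2$. We write $C,c,C_1,\dots$ for positive absolute constants, and $a\asymp b$ when $ca\le b\le Ca$. For a symmetric matrix $M$ we put $M[y]=\langle My,y\rangle$, and we denote the operator and Hilbert–Schmidt norms by $\|M\|$ and $\|M\|_{HS}$. We call $M$ an *$\varepsilon$-approximation* of $\Sigma$ if $(1-\varepsilon)\Sigma\le M\le(1+\varepsilon)\Sigma$ as quadratic forms.

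Let $X$ be uniform on a convex body $K\subset\mathbf R^n$, and let $X_1,X_2,\dots$ be independent copies of $X$. The *inertia matrix* $\Sigma(K)=\mathbf EX\otimes X$ determines the inertia ellipsoid. The body is *centered* if $\mathbf EX=0$, and *isotropic* if in addition $\Sigma(K)=\mathrm{Id}$. We consider three classes $\mathcal K_n\supset\mathcal S_n\supset\mathcal U_n$: the centered bodies, the origin-symmetric bodies, and the *unconditional* bodies, which are preserved by all sign changes of the coordinates.

Kannan, Lovász and Simonovits [15] asked how large $N$ must be for the empirical matrix $A^N=\frac1N\sum_{i\le N}X_i\otimes X_i$ to approximate $\Sigma(K)$. After work of Bourgain [6] and Rudelson [21], Aubrun [4] showed that $C(\varepsilon)n$ points suffice for unconditional bodies. The general case, with the right dependence on $\varepsilon$, was settled in [2, 3].

**Theorem** (Adamczak–Litvak–Pajor–Tomczak-Jaegermann). *If $K$ is isotropic and $N\ge n$, then $\|A^N-\mathrm{Id}\|\le C\sqrt{n/N}$ with probability at least $1-2\exp(-c\sqrt n)$.*

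The same rate is now known for robust estimators under much weaker assumptions [1]. It is optimal over any class of laws containing the Gaussian ones. A uniform distribution, however, has a sharp boundary, which $A^N$ ignores. On a segment $[-a,a]$, for instance, $\max|X_i|$ gives the inertia with an error of order $1/N$. So we ask how many points are needed *if the sample may be used in any way*.

For a class $\mathcal C$ of bodies, let $\varepsilon_N(\mathcal C)$ be the infimum of those $\varepsilon$ with the following property: some Borel function of $(X_1,\dots,X_N)$ is, for every $K\in\mathcal C$, an $\varepsilon$-approximation of $\Sigma(K)$ with probability at least $9/10$. This quantity is at most $1$ and is non-increasing in $N$.

**Theorem 1.** *For all $N\ge n\ge 2$,*
$$\varepsilon_N(\mathcal K_n)\asymp\varepsilon_N(\mathcal S_n)\asymp\sqrt{\frac nN}\,\min\left(1,\frac{\sqrt n}{N^{1/(n+1)}}\right).$$

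Thus no procedure improves on the rate $\sqrt{n/N}$ as long as $N\le n^{n/2}$. A gain by a large factor $T$ becomes possible exactly when $N^{1/(n+1)}$ reaches the order of $T\sqrt n$. For the bodies studied in [4], the same transition occurs at the same place.

**Theorem 2.** *For all $n\ge2$ and $N\ge\log n$,*
$$\varepsilon_N(\mathcal U_n)\asymp\sqrt{\frac{\log n}N}\,\min\left(1,\frac{\sqrt n}{N^{1/(n+1)}}\right).$$

From now on, $d=n$ for the classes $\mathcal K_n,\mathcal S_n$, and $d=\log n$ for $\mathcal U_n$.

**Corollary.** *For each of the three classes and $0<\varepsilon\le c$, the least $N$ with $\varepsilon_N\le\varepsilon$ satisfies*
$$N\asymp\frac d{\varepsilon^2}\min\left(1,n\varepsilon^{4/(n+3)}\right).$$

The closest earlier results that we know concern the volume. In fixed dimension its minimax rate is $N^{-(n+3)/(2n+2)}$, by Gayraud [11] and Baldin and Reiß [5]. This is also the exponent in our theorems, but the constants in those works depend on $n$ in an unspecified way, so they do not locate the transition. In high dimension, Eldan [9] proved that $\exp(n^c)$ points do not determine the volume. Goyal and Rademacher [12] gave a lower bound for learning the body itself. To our knowledge, the optimal sample size for the inertia ellipsoid had not been determined.

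**Question.** What is the answer for bodies which are also invariant under permutations of the coordinates?

## 2. The convex hull approach: auxiliary results and plan of the proof

Suppose that $2N$ points are available, with $N>n$, and let $K_N=\operatorname{conv}(X_1,\dots,X_N)$. We can integrate over $K_N$ exactly, so a later point falling in $K_N$ may be replaced by its average contribution:
$$\widehat A=\frac1N\sum_{i=N+1}^{2N}Y_i,\qquad Y_i=\begin{cases}\Sigma(K_N)&\text{if }X_i\in K_N,\\ X_i\otimes X_i&\text{otherwise.}\end{cases}\tag{1}$$
Given $K_N$, the $Y_i$ are independent with mean $\Sigma(K)$. Sample splitting and conditioning on the hull also underlie the volume estimators of [11, 5]. To obtain absolute constants, we must know where the set $K\setminus K_N$ lies.

**Proposition 1.** *For every centered convex body $K$, every $N\ge1$ and $0<t<1$,*
$$\mathbf E\,\frac{\operatorname{vol}\big((1-t)K\setminus K_N\big)}{\operatorname{vol}K}\le\frac1{N^2}\left(\frac Ct\right)^n.$$

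This may be compared with the deterministic approximation theorem of Naszódi, Nazarov and Ryabogin [19]. Most of our work goes into the lower bound.

**Proposition 2.** *There are absolute constants $c_0,c>0$ with the following property. Let either $\mathcal C=\mathcal U_n$ and $U$ be the canonical basis, or $\mathcal C=\mathcal S_n$ and $U$ be a set of at least two unit vectors with $|\langle u,v\rangle|\le1/2$ for distinct $u,v\in U$. Put $L=\log\#U$ and $t=c_0N^{-2/(n+1)}$.*

(a) *If $Nt\ge L$, then $\varepsilon_N(\mathcal C)\ge c\sqrt{tL/N}$.*

(b) *If $Nt\ge50^{2n}L$, then $\varepsilon_N(\mathcal C)\ge c\sqrt{\min(1,nt)L/N}$.*

Following Eldan [9], we remove a Poisson family of caps from a ball. We add three ingredients.

- The law of the body is weighted so that the sample has an explicit Gibbs distribution. This permits caps of relative volume $c^n/N$, even though many pairs of sample points may then lie in a common cap.
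- A positive change of the intensity is felt only in a fraction of order $1/n$ of the depth of the caps, and gives (a). A signed change can be felt at all depths, and gains the factor $\sqrt n$ in (b).
- In the unconditional case the reflections of a cap may overlap. We replace them by a curved cap which has an exact mean value property.

Section 3 deduces the theorems from the propositions, which are proved in Sections 4 and 5.

## 3. Proof of the theorems

*Upper bounds.* We treat $\mathcal K_n$ and $\mathcal U_n$. Since $\varepsilon_N$ is non-increasing and at most $1$, we may use $2N$ points instead of $N$. Our estimators commute with invertible linear maps (diagonal ones for $\mathcal U_n$), so we may assume that $K$ is isotropic. Then $|X|\le n+1$ by [14, Theorem 4.1], and $\mathbf E\langle X,u\rangle^4\le C$ for unit vectors $u$ by Borell's lemma [8].

Put $t=C_1N^{-2/(n+1)}$. The bound in Proposition 1 equals $tC^n/C_1^{n+1}$. We fix $C_1\ge1$ so that this is at most $t/(100(n+1)^4)$ for every $n$.

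Suppose first that $nt>1/4$. It is then enough to achieve the error $C\sqrt{d/N}$. For $\mathcal K_n$ we use $A^N$. The theorem quoted in the introduction applies when $n$ is large. For bounded $n$ we use Chebyshev's inequality and $\mathbf E\|A^N-\mathrm{Id}\|_{HS}^2\le Cn^2/N$.

For $\mathcal U_n$ the inertia matrix is diagonal, and we use the classical median of means. Split the sample into $k=\lceil8\log(10n)\rceil$ blocks of size $\lfloor N/k\rfloor$; if $N<k$ there is nothing to prove. On each block, the mean of the squared $j$th coordinate is within $C\sqrt{k/N}$ of $1$ with probability at least $3/4$. By Hoeffding's inequality, the same holds for the median of these means, except with probability $e^{-k/8}\le1/(10n)$. A union bound over $j$ finishes this case.

Suppose now that $nt\le1/4$, which implies $N>n$. We use (1) for $\mathcal K_n$, and its diagonal part for $\mathcal U_n$. With probability at least $0.99$, the relative volume of $(1-t)K\setminus K_N$ is at most $t/(n+1)^4$. Fix such a $K_N$. Then $\mathbf P(X\notin K_N)\le2nt\le1/2$, and hence $\Sigma(K_N)\le2\,\mathrm{Id}$. By homogeneity, for a unit vector $u$,
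$$\mathbf E\langle X,u\rangle^4\mathbf 1_{X\notin K_N}\le\big(1-(1-t)^{n+4}\big)\mathbf E\langle X,u\rangle^4+t\le Cnt.$$
So $Y_i[u]$ has mean $1$, takes values in $[0,(n+1)^2]$, and has variance at most
$$\mathbf E\big(\langle X,u\rangle^2-\Sigma(K_N)[u]\big)^2\mathbf 1_{X\notin K_N}\le Cnt.$$

Let $V$ be a $1/4$-net of the sphere with at most $9^n$ points, or the canonical basis in the unconditional case. Bernstein's inequality and a union bound give, with probability at least $0.99$,
$$\max_{u\in V}|\widehat A[u]-1|\le C\sqrt{\frac{ntd}N}+C\frac{n^2d}N .$$
The assumption $nt\le1/4$ gives $N^{2/(n+1)}\ge n$, so that $Nt\ge n^{(n-1)/2}\ge cn^3d$. The second term is therefore at most a constant times the first. The operator norm of the error is at most twice the left-hand side, and the upper bounds follow. □

*Lower bounds.* We treat $\mathcal S_n$ and $\mathcal U_n$. Choose $U$ as in Proposition 2 with $cd\le L\le d$. For $\mathcal S_n$ this is possible by the usual packing argument. Now $Nt=c_0N^{(n-1)/(n+1)}$, where the exponent is at least $1/3$, and $d^{2/(n+1)}\le2$. Hence (a) applies when $N\ge C_2d$, and (b) applies when $N\ge C_3^n$.

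For $N\ge C_3^n$, part (b) is the required bound. For $C_2d\le N\le C_3^n$ we have $t\ge c$, so (a) suffices. For $d\le N\le C_2d$, monotonicity gives $\varepsilon_N\ge\varepsilon_{\lceil C_2d\rceil}\ge c$. □

*Proof of the Corollary.* The rate $r(N)$ in the theorems satisfies $r(kN)\le r(N)/\sqrt k$ for $k\ge1$. Also $\varepsilon_N\ge c$ when $N\le d$. For small $\varepsilon$, the least admissible $N$ is therefore comparable to the solution of $r(N)=\varepsilon$, which is
$$\min\left(d/\varepsilon^2,\ (dn/\varepsilon^2)^{(n+1)/(n+3)}\right).$$
It remains to note that $(dn)^{2/(n+3)}\asymp1$. □

## 4. Proof of Proposition 1: the Laplace transform

We use three facts about a log-concave probability density $f$ on $\mathbf R^n$ with barycenter $x$.

(i) Every closed half-space containing $x$ has mass at least $1/e$ (Grünbaum's inequality; see [18, Lemma 5.12]).

(ii) $\sup f\le e^nf(x)$ (Fradelizi [10]).

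(iii) $(\sup f)^2\det\operatorname{Cov}(f)\le C^n$. This is the slicing theorem of Klartag and Lehec [17]; see [8] for its equivalent forms.

The change of variables below is Klartag's [16]. For other relations between depth and the Laplace transform, see [7, 20].

*Proof.* Assume $\operatorname{vol}K=1$. Let $q(x)$ be the half-space depth of $x$, that is, the least volume of the intersection of $K$ with a closed half-space containing $x$. We claim that
$$\int_{(1-t)K}\frac{dx}{q(x)^2}\le\left(\frac Ct\right)^n.\tag{2}$$

Put $\Lambda(\xi)=\log\int_Ke^{\langle\xi,y\rangle}dy$ and $f_\xi(y)=e^{\langle\xi,y\rangle-\Lambda(\xi)}\mathbf 1_K(y)$. The density $f_\xi$ has barycenter $x=\nabla\Lambda(\xi)$ and covariance $\nabla^2\Lambda(\xi)$. The map $\nabla\Lambda$ is a diffeomorphism from $\mathbf R^n$ onto the interior of $K$ [16].

By (i), $q(x)\ge1/(e\sup f_\xi)$. Thus (iii) gives
$$q(x)^{-2}\det\nabla^2\Lambda(\xi)\le e^2C^n.$$
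By (ii), the support function of $K$ satisfies $h_K(\xi)\le n+\langle\xi,x\rangle$. If $x\in(1-t)K$, this forces $h_K(\xi)\le n/t$, which means $\xi\in(n/t)K^\circ$. After the substitution $x=\nabla\Lambda(\xi)$, the integral in (2) is at most $e^2C^n(n/t)^n\operatorname{vol}K^\circ$. Since $K$ is centered, the Blaschke–Santaló inequality gives $\operatorname{vol}K^\circ\le(\operatorname{vol}B_2^n)^2\le(C/n)^n$. This proves (2).

Hayakawa, Lyons and Oberhauser [13, Theorem 14] proved that the convex hull of $\lceil3n/q(x)\rceil$ sample points contains $x$ with probability at least $1/2$. Splitting the sample into groups of this size, we obtain
$$\mathbf P(x\notin K_N)\le2^{-\lfloor Nq(x)/(4n)\rfloor}\le\frac{Cn^2}{N^2q(x)^2}.$$
We integrate over $(1-t)K$ and apply (2). □

## 5. Proof of Proposition 2: deleting random caps

The constant $c_0\le1/4$ is chosen last. The constants which appear before that choice do not depend on it.

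Let $\mu$ be the uniform probability on $B=\sqrt nB_2^n$, and put
$$s(x)=n-|x|^2,\qquad a_u(x)=\langle x,u\rangle^2-|x|^2/n .$$
Under $\mu$, the variable $s$ has density $\frac12(1-s/n)^{n/2-1}$ on $[0,n]$. This is at most $1/2$ everywhere, and at least $1/4$ on $[0,1]$. On every sphere about the origin contained in $B$, the function $a_u$ has mean zero, while $a_u^2$ and $\langle x,u\rangle^4$ have mean at most $3$.

### The caps

**Lemma 1.** *There are a continuous function $Q\ge0$ on $\mathbf R^n\times\mathbf R^n$ and a multiple $\lambda$ of Lebesgue measure with the following properties.*

(a) *For each $z$, the function $x\mapsto|x|^2-Q(x,z)$ is convex. It is even if $\mathcal C=\mathcal S_n$, and unconditional if $\mathcal C=\mathcal U_n$.*

(b) *The point $z$ is within distance $3\sqrt{Q(x,z)}$ of a point obtained from $x$ by sign changes.*

(c) *For $0\le R\le|x|^2/4$ and $u\in U$,*
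$$\lambda\{z:Q(x,z)<R\}=R^{n/2},\qquad\int_{\{Q(x,\cdot)<R\}}a_u\,d\lambda=a_u(x)R^{n/2}.$$

*Proof.* For $\mathcal S_n$, take $Q=\frac14\min(|z-x|^2,|z+x|^2)$. Then (a) and (b) are clear. The set in (c) consists of two disjoint balls centered at $\pm x$, and $a_u$ is even and harmonic. This gives (c).

For $\mathcal U_n$, fix $\xi\in\mathbf R$ and consider the increasing bi-Lipschitz bijection
$$\zeta(r)=r+\sqrt{\xi^2+r^2/4}$$
of $\mathbf R$. Its inverse is $\rho(\xi,\zeta)=\frac23\big(2\zeta-\sqrt{\zeta^2+3\xi^2}\big)$. We set
$$Q(x,z)=\frac14\sum_{j=1}^n\rho(x_j,z_j)^2 .$$
For $\zeta=0$ we have $\rho^2=4\xi^2/3$. Otherwise
$$\partial_\xi^2(\rho^2)=\frac49\left(6-\frac{12\zeta^3}{(\zeta^2+3\xi^2)^{3/2}}\right)\le8 .$$
This proves (a). Part (b) follows from $\big|\zeta(r)-|\xi|\big|\le\frac32|r|$.

For (c), use the variables $r_j=\rho(x_j,z_j)$. The domain becomes the ball $\{|r|<2\sqrt R\}$, which is invariant under sign changes. In a product of functions of the separate $r_j$, we may therefore replace each factor by its even part. The even part of $\zeta'$ is $1$. The odd part of $\zeta^3$ is $3r\xi^2+\frac74r^3$, so the even part of $\zeta^2\zeta'$ is $\xi^2+\frac74r^2$.

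It follows that $\{Q(x,\cdot)<R\}$ has the volume of the ball, and that the mean of $z_j^2$ over it is $x_j^2$ plus a number independent of $j$. This number cancels in $a_u$. □

Let $Z=\{z:|z|\le3\sqrt n\}\times[0,nt]$. To $(z,h)\in Z$ we associate the *cap*
$$D(z,h)=\{x\in B:s(x)+Q(x,z)<h\}.$$
All caps lie in the shell $S=\{x\in B:s(x)<nt\}$, and $\mu(S)\le nt/2$. By Lemma 1(a), removing finitely many caps from $B$ leaves a body of the class $\mathcal C$.

Let $H_x\subset Z$ be the set of parameters of the caps containing $x$. If $h\le nt\le n/4$, then $h-s(x)\le|x|^2/4$. Moreover, $Q(x,z)<h-s(x)$ implies $|z|\le3\sqrt n$ by Lemma 1(b). So for every finite signed measure $b$ on $[0,nt]$, Lemma 1(c) gives
$$(\lambda\otimes b)(H_x)=\psi_b(s(x)),\qquad(a_u\lambda\otimes b)(H_x)=a_u(x)\psi_b(s(x)),\tag{3}$$
where $\psi_b(s)=\int(h-s)_+^{n/2}\,db(h)$ for $s\ge0$.

Let $W_x$ be the union of the caps containing $x$. Thus $x'\in W_x$ exactly when $H_x\cap H_{x'}\ne\emptyset$, and $W_x$ is empty for $x\notin S$. We claim that
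$$\mu(W_x)\le w:=(Ct)^{(n+1)/2}.\tag{4}$$
Indeed, a point $x'\in W_x$ is within $6\sqrt{nt}$ of one of the at most $2^n$ sign changes $y$ of $x$. Its component orthogonal to $y$ then has length at most $6\sqrt{nt}$. Since $x'\in S$, its component along $y$ has length between $(1-37t)\sqrt n$ and $\sqrt n$. As $\operatorname{vol}B_2^{n-1}\le n\operatorname{vol}B_2^n$, we get $\mu(W_x)\le2^n\cdot74nt\,(6\sqrt t)^{n-1}$, which proves (4).

Since $Nw=(Cc_0)^{(n+1)/2}$, the number
$$\theta=n^3\,50^{2n}Nw$$
tends to $0$ with $c_0$, uniformly in $n$ and $N$. We assume from now on that $\theta\le1$.

### The intensities

For positive $b$ on $[0,nt]$ one always has $\psi_b(s)\le\psi_b(0)e^{-s/(2t)}$. Signed measures give wider profiles, at an exponential cost which the smallness of $Nw$ will absorb.

**Lemma 2.** *For $\omega>0$ there is a signed measure $b$ on $[0,2\omega]$ such that $\mathbf 1_{[0,\omega]}\le\psi_b\le\mathbf 1_{[0,2\omega]}$ and $\psi_{|b|}\le(4e)^n$.*

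*Proof.* For $y>0$, the beta integral shows that a suitable positive multiple $\beta_y$ of $(y-h)^{n/2-1}\mathbf 1_{[0,y]}(h)\,dh$ satisfies $\psi_{\beta_y}(s)=(y-s)_+^n$. Put
$$b=\frac{(n/\omega)^n}{n!}\sum_{j=0}^n(-1)^j\binom nj\beta_{2\omega-j\omega/n}.$$
By the Irwin–Hall formula, $\psi_b(s)$ is the probability that a sum of $n$ independent uniform variables on $[0,\omega/n]$ is at most $2\omega-s$. This gives the first assertion. Taking absolute values term by term gives $\psi_{|b|}\le4^nn^n/n!\le(4e)^n$. □

We now make a choice for each case of the proposition.

- In case (a), take $\omega=t$, $b=(nt)^{-n/2}\delta_{nt}$ and $b_0=9b$.
- In case (b), take $\omega=\min(1,nt/2)$, the measure $b$ of Lemma 2, and $b_0=9n|b|$.

In both cases $t\le\omega\le1$. The function $\psi_b$ takes values in $[0,1]$, is at least $1/2$ on $[0,\omega]$, and has integral at most $2\omega$. Writing $\psi(x)=\psi_b(s(x))$, we obtain
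$$\int\psi\,d\mu\le\omega,\qquad\int_{\{s\le1\}}\psi\,d\mu\ge\omega/8.\tag{5}$$

Define an amplitude $\alpha$ and measures on $Z$ by
$$\alpha=\frac1{12}\sqrt{\frac L{N\omega}},\qquad\nu_0=\alpha\,\lambda\otimes b_0,\qquad g_u=\alpha\,a_u\lambda\otimes b,\qquad\nu_u=\nu_0+g_u .$$
On $Z$ we have $-9\le a_u(z)\le9n$, so each $\nu_u$ is a finite positive measure. The hypotheses give $\alpha\le1/12$ in case (a), and $\alpha\le50^{-n}$ in case (b). Also $9n(4e)^n\le50^n$. By (3), the number $\nu_0(H_x)$ depends only on $|x|$, and
$$\nu_0(H_x)\le1,\qquad g_u(H_x)=\alpha a_u(x)\psi(x),\qquad|g_u|(H_x)\le50^n\alpha.\tag{6}$$
Both parts of the proposition will follow from the bound $\varepsilon_N(\mathcal C)\ge c\alpha\omega$.

### The random body and its sample

Let $\nu=\nu_0+\tau g_u$, with $u\in U$ and $0\le\tau\le1$. Let $\Pi$ be a Poisson process on $Z$ with intensity $\nu$, and put $K=B\setminus\bigcup_{(z,h)\in\Pi}D(z,h)$. Independently, take $X_1,\dots,X_N$ i.i.d. with law $\mu$. Now *condition on the event that all the $X_i$ lie in $K$*. The resulting joint law is a model of Widom–Rowlinson type [22]. With $H=\bigcup_iH_{X_i}$, the conditioning event is $\Pi\cap H=\emptyset$. This gives three properties.

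- (P1) Given $\Pi$, the $X_i$ are independent and uniform on $K\in\mathcal C$.
- (P2) Given the sample, $\Pi$ is a Poisson process with intensity $\nu$ restricted to $Z\setminus H$.
- (P3) The sample has density proportional to $e^{-\nu(H)}$ with respect to $\mu^{\otimes N}$.

Put $H^i=\bigcup_{j\ne i}H_{X_j}$. Given the other sample points, $X_i$ has $\mu$-density proportional to
$$p(x)=\exp\big(-\nu(H_x\setminus H^i)\big).$$
By (6), $\int\nu(H_x)\,d\mu\le1$, so Jensen's inequality gives $\int p\,d\mu\ge1/e$. The conditional density is therefore at most $e$. In particular, the set $W=\bigcup_iW_{X_i}$ satisfies
$$\mathbf E\mu(W)\le eNw\,\mu(S)\le2nNw\,\omega.\tag{7}$$

Let $\mathbf E_i$ denote conditional expectation given $(X_j)_{j\ne i}$. The next lemma is an instance of the Poincaré inequality under Dobrushin's condition [23]. We include the short argument.

**Lemma 3.** *Every bounded Borel function $f$ of the sample satisfies $\operatorname{Var}f\le2\sum_i\mathbf E(f-\mathbf E_if)^2$.*

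*Proof.* Moving one point $X_j$, $j\ne i$, from $y$ to $y'$ changes $p$ only on $W_y\cup W_{y'}$, and thus by at most $2w$ in $L^1(\mu)$. After normalization, the conditional law of $X_i$ changes by at most $2ew\le6w$ in total variation.

Let $\delta_j(f)$ be the largest oscillation of $f$ in the $j$th variable, and $\Delta(f)=\sum_j\delta_j(f)$. Then $\delta_i(\mathbf E_if)=0$, and $\delta_j(\mathbf E_if)\le\delta_j(f)+6w\,\delta_i(f)$ for $j\ne i$. Since $6Nw\le1/2$, the operator $G=\frac1N\sum_i\mathbf E_i$ satisfies
$$\Delta(Gf)\le\Big(1-\frac1{2N}\Big)\Delta(f).$$
If $\mathbf Ef=0$, it follows that $\|G^kf\|_\infty\le(1-\frac1{2N})^k\Delta(f)$ for all $k$. The operator $G$ is positive and self-adjoint on $L^2$, so the spectral measure of $f$ is carried by $[0,1-\frac1{2N}]$. Hence
$$\frac{\mathbf Ef^2}{2N}\le\mathbf Ef(f-Gf)=\frac1N\sum_i\mathbf E(f-\mathbf E_if)^2.\qquad\square$$

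Write $\pi_0$ and $\pi_u$ for the laws of the sample when $\nu=\nu_0$ and $\nu=\nu_u$. They are close in relative entropy.

**Lemma 4.** *For every $u\in U$, $\mathrm{KL}(\pi_u\|\pi_0)\le L/10$.*

*Proof.* Let $T=g_u(H)$. By (P3), the law of the sample for $\nu_0+\tau g_u$ is proportional to $e^{-\tau T}\pi_0$. Therefore
$$\mathrm{KL}(\pi_u\|\pi_0)=\int_0^1\tau\operatorname{Var}_\tau(T)\,d\tau.$$
Fix $\tau$. Since $g_u(H^i)$ does not depend on $X_i$,
$$\mathbf E(T-\mathbf E_iT)^2\le\mathbf E\big(T-g_u(H^i)\big)^2=\mathbf E\,g_u(H_{X_i}\setminus H^i)^2 .$$
The sets $H_{X_i}$ and $H^i$ are disjoint unless $X_i\in\bigcup_{j\ne i}W_{X_j}$, an event of probability at most $e\,\mathbf E\mu(W)$. By (5), (6) and (7), the last expectation is at most
$$e\alpha^2\int a_u^2\psi^2\,d\mu+e\,50^{2n}\alpha^2\,\mathbf E\mu(W)\le(3+2\theta)e\alpha^2\omega\le5e\alpha^2\omega .$$
Lemma 3 now gives $\mathrm{KL}(\pi_u\|\pi_0)\le5eN\alpha^2\omega=5eL/144\le L/10$. □

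### The inertia matrix determines the direction

Let $M=\int_Kx\otimes x\,d\mu=\mu(K)\Sigma(K)$. For every sample and every $u\in U$, define
$$F_u=\int x\otimes x\;e^{-\nu_u(H_x\setminus H)}\,d\mu(x).$$
By (P2), this is the conditional mean of $M$ given the sample, when $\nu=\nu_u$.

**Lemma 5.** *There is an absolute constant $c_1\in(0,1]$ such that the following hold.*

(a) *For every sample, $\frac1{11}\mathrm{Id}\le F_u\le\mathrm{Id}$.*

(b) *When $\nu=\nu_u$, we have $\mathbf E\|M-F_u\|_{HS}^2\le C\theta(\alpha\omega)^2$.*

(c) *For every sample and all distinct $u,v\in U$,*
$$F_v[u]-F_u[u]\ge c_1\alpha\omega-4n\,50^n\alpha\,\mu(W).$$

*Proof.* Write $x_u=\langle x,u\rangle$. By (6), $\nu_u(H_x)\le1+\alpha x_u^2$. For a unit vector $y$ we have $\int x_y^2\,d\mu=n/(n+2)\in[1/2,1]$. So $F_u[y]\le1$, and
$$F_u[y]\ge e^{-1}\int x_y^2(1-\alpha x_u^2)\,d\mu\ge e^{-1}(1/2-3\alpha)\ge1/11.$$
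This proves (a).

Given the sample, the events $x\in K$ and $x'\in K$ are independent unless $x'\in W_x$. Expanding the square, we get
$$\mathbf E\|M-F_u\|_{HS}^2\le\iint_{x'\in W_x}\langle x,x'\rangle^2\,d\mu\,d\mu\le n^2w\,\mu(S)\le\theta\omega/N.$$
As $(\alpha\omega)^2=L\omega/(144N)$ and $L\ge\log2$, this proves (b).

For (c), let $F_u^0$ be defined like $F_u$, with $H$ replaced by the empty set. The integrands of $(F_v-F_u)[u]$ and $(F^0_v-F^0_u)[u]$ agree outside $W$. On $W$, each has absolute value at most $n(|g_u|+|g_v|)(H_x)\le2n\,50^n\alpha$. It thus suffices to show that $(F^0_v-F^0_u)[u]\ge c_1\alpha\omega$.

By (6), the reflection exchanging $u$ and $v$ also exchanges the functions $x\mapsto\nu_u(H_x)$ and $x\mapsto\nu_v(H_x)$. Their difference is $\alpha\psi\,(x_u^2-x_v^2)$. Symmetrizing, and then using the mean value theorem, we find
$$\begin{aligned}(F^0_v-F^0_u)[u]&=\frac12\int(x_u^2-x_v^2)\big(e^{-\nu_v(H_x)}-e^{-\nu_u(H_x)}\big)\,d\mu\\&\ge\frac\alpha{2e}\int\psi\,(x_u^2-x_v^2)^2\,e^{-x_u^2-x_v^2}\,d\mu .\end{aligned}$$

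On a sphere with $n-1\le|x|^2\le n$, the mean of $(x_u^2-x_v^2)^2$ is
$$\frac{4(1-\langle u,v\rangle^2)|x|^4}{n(n+2)}\ge\frac38,$$
and the mean of $(x_u^2-x_v^2)^2(x_u^2+x_v^2)$ is at most $C$. Apply Jensen's inequality with the weight $(x_u^2-x_v^2)^2$. It shows that $(x_u^2-x_v^2)^2e^{-x_u^2-x_v^2}$ has mean at least $c$ on such a sphere. The second inequality in (5) completes the proof. □

*End of the proof of Proposition 2.* Put $\kappa=c_1\alpha\omega/2\le1$. Suppose that some estimator $\widehat\Sigma$ gives, for every body in $\mathcal C$, a $\kappa/20$-approximation of the inertia matrix with probability at least $9/10$. Let $\Omega_u$ be the set of samples for which

- $4n\,50^n\alpha\,\mu(W)\le\kappa$, and
- some positive multiple of $\widehat\Sigma$ is a $\kappa/8$-approximation of $F_u$.

We first show that $\pi_u(\Omega_u)\ge3/4$. By (7) and Markov's inequality, the first condition fails with probability at most $C\theta$. By Lemma 5(a) and (b), the matrix $M$ fails to be a $\kappa/20$-approximation of $F_u$ with probability at most $C\theta$. By (P1), $\mu(K)\widehat\Sigma$ is a $\kappa/20$-approximation of $M$ with probability at least $9/10$. These two approximations together imply the second condition. We now fix $c_0$ so small that $9/10-2C\theta\ge3/4$.

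Next, the sets $\Omega_u$ are disjoint. Indeed, on $\Omega_u\cap\Omega_v$ with $u\ne v$, Lemma 5(a) and (c) give $F_v[u]\ge(1+\kappa)F_u[u]$ and $F_u[v]\ge(1+\kappa)F_v[v]$. Together with the second condition, this yields
$$(1+\kappa)^2\le\frac{F_v[u]\,F_u[v]}{F_v[v]\,F_u[u]}\le\left(\frac{1+\kappa/8}{1-\kappa/8}\right)^2,$$
which is false for $0<\kappa\le1$.

With $k=\#U\ge2$, some $u$ therefore satisfies $\pi_0(\Omega_u)\le1/k$. The data processing inequality gives
$$\mathrm{KL}(\pi_u\|\pi_0)\ge\frac34\log\frac{3k}4+\frac14\log\frac k{4(k-1)}\ge\frac{\log k}6=\frac L6 .$$
This contradicts Lemma 4. Hence $\varepsilon_N(\mathcal C)\ge\kappa/20=c\sqrt{L\omega/N}$, as required. □
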